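# A Sharp Threshold at 1/8 for Rapid Mixing to Distributional Equilibrium in Population Protocols with Noisy Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Alistarh, Chatterjee, Karrabi and Lazarsfeld introduced *distributional equilibria* for population protocols. They gave rapidly mixing dynamics for repeated donation games, with an error that vanishes as the number of states grows, and asked what trade-offs hold for other games. We determine how far such a guarantee can extend.

Consider symmetric games with a fixed number $d\ge2$ of strategies and payoffs in $[0,1]$, observed with noise. The update rule may depend on the population size $n$ but not on the game. In stationarity the population must be at an $\varepsilon$-approximate equilibrium except with probability $\rho$, where $e^{-c_0n}\le\rho\le1/16$ for a small constant $c_0$.

For every fixed $\varepsilon<1/8$, every dynamics has mixing time $\Omega(n/\rho)$ on some game, however many states it uses. For $\varepsilon>0$ this is tight when $\rho\le1/\log n$. For every fixed $\varepsilon>1/8$, one leaderless dynamics with $\mathrm{polylog}(n/\rho)$ states mixes in $O(n\log(n/\rho))$ interactions on all games. At exponentially small $\rho$, the optimal mixing time therefore jumps from polynomial to exponential at $\varepsilon=1/8$, for every $d$. The upper bound rests on a topological theorem: above $1/8$, exactly one connected component of the approximate equilibria of a game has nonzero fixed-point index.

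## 1 Introduction

In a population protocol [AAD+06], anonymous agents meet in random pairs and update their states by a common rule. Alistarh, Chatterjee, Karrabi and Lazarsfeld [ACKL24] let the two agents play a game at each meeting. They call the fractions of agents using each strategy a *distributional equilibrium* (DE) if a random agent gains little by deviating.

For repeated donation games they analyze the $k$-IGT dynamics, in which an agent moves among $k$ levels of generosity. For fixed $k$ it mixes in $O(n\log n)$ interactions. Under conditions on the game parameters, they bound the equilibrium error of its stationary mean by $O(1/k)$. The stationary distribution is multinomial, so the population is within any fixed distance of that mean with probability $1-e^{-\Omega(n)}$. Thus one dynamics combines rapid mixing, exponential reliability, and an error that more memory can reduce. They leave open the trade-offs for general games.

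We show that, with noisy payoffs, these three properties cannot be combined for all symmetric games. The error can be brought arbitrarily close to $1/8$, for any number of strategies, and no amount of memory takes it lower.

### 1.1 Problem Setting

#### 1.1.1 Symmetric Games with Noisy Payoffs

A *game* is a matrix $R\in[0,1]^{d\times d}$, where $R_{ij}$ is the expected payoff of strategy $i$ against strategy $j$. Let $\Delta$ be the simplex of distributions on $[d]$. The *regret* of $x\in\Delta$ is
$$r_R(x)=\max_i\,(Rx)_i-x^\top Rx .$$
For symmetric games, the definition of [ACKL24] says that $x$ is an *$\varepsilon$-approximate DE* if $r_R(x)\le\varepsilon$.

We classify games by their *coordination strength*
$$\kappa(R)=\max_{x,y\in\Delta}\,(x-y)^\top R\,(x-y)\in[0,2],$$
and write $\mathcal R_{d,\kappa}$ for the games with $\kappa(R)\le\kappa$. The class $\mathcal R_{d,2}$ contains all games, and constant-sum games have $\kappa(R)=0$.

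A *dynamics* consists of a finite set of states, a strategy for each state, and a randomized update rule. At each step an ordered pair of distinct agents, the *initiator* and the *responder*, is drawn uniformly. If they play $i$ and $j$, they receive independent Bernoulli payoffs with means $R_{ij}$ and $R_{ji}$. The rule computes their new states from the two old states and the two payoffs. The dynamics may depend on $n$ and on all parameters of the problem, but not on $R$.

#### 1.1.2 Maintaining a Distributional Equilibrium

The vector counting the agents in each state is a Markov chain. As in [ACKL24], we measure convergence by its mixing time $t_{\rm mix}(R)$. When this is finite, the chain has a unique stationary distribution $\pi_R$. Let $\mu\in\Delta$ denote the fractions of agents playing each strategy.

**Definition 1.1.** A dynamics *maintains an $\varepsilon$-DE with failure probability $\rho$* on a class of games if, for every $R$ in the class, $t_{\rm mix}(R)<\infty$ and
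$$\pi_R\big(r_R(\mu)>\varepsilon\big)\le\rho .$$

**Discussion.** The definition concerns the actual population, whereas the equilibrium theorem of [ACKL24] concerns the stationary mean. We prove a lower bound for each notion.

Noisy payoffs are natural here, since the realized reward in a repeated donation game is random, although [ACKL24] work with its expectation. Our upper bounds hold for any independent payoffs in $[0,1]$ with the right means, including exact payoffs, because an agent can round its payoff to a random bit. Our lower bound uses noise only to make the transition probabilities continuous in $R$. It therefore also covers rules that see $R$ exactly and respond to it continuously, such as logit response. Some such assumption is needed: agents with exact and unrestricted access to $R$ could all compute the same equilibrium and sample from it.

We address two questions.

- *(Q1): For which $\varepsilon$ can one dynamics be both rapidly mixing and highly reliable on every game?*
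- *(Q2): For smaller $\varepsilon$, what is the trade-off between these two properties?*

### 1.2 Our Contributions

Fix $d\ge2$, $\kappa\in(0,2]$ and $\varepsilon>0$. Let $n$ be large and $e^{-c_0n}\le\rho\le1/16$, where $c_0>0$ depends on the fixed parameters. On $\mathcal R_{d,\kappa}$ the threshold is $\kappa/16$.

- **A lower bound for all dynamics** (Theorem 2.1). If $\varepsilon<\kappa/16$, maintaining an $\varepsilon$-DE with failure probability $\rho$ forces mixing time $\Omega(n/\rho)$ on some game. Moreover, no dynamics with unique stationary distributions has a stationary mean that is an $\varepsilon$-DE in every game.

- **A unique essential component** (Theorem 2.2). If $\theta>\kappa(R)/16$, exactly one component of $\{x:r_R(x)<\theta\}$ has nonzero index. The components singled out in nearby games are compatible with each other.

- **Upper bounds on both sides** (Theorem 2.5). If $\varepsilon>\kappa/16$, mixing time $O(n\log(n/\rho))$ is achievable. For every $\varepsilon>0$, mixing time $O(n\log n+n/\rho)$ is achievable. Both dynamics use $\mathrm{polylog}(n/\rho)$ states.

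For the class of all games, the best worst-case mixing time is as follows.

| Failure probability | $0<\varepsilon<1/8$ | $\varepsilon>1/8$ |
|---|---|---|
| $\rho=n^{-a}$, fixed $a>0$ | $\Theta(n^{1+a})$ | $O(n\log n)$ |
| $\rho=e^{-c_0n}$ | $\Theta(ne^{c_0n})$ | $O(n^2)$ |

The lower bound is short and needs only two strategies. The main point is that it is sharp: games with many strategies create no higher barrier.

**Structure of Paper.** Section 1.3 reviews related work. Section 2 states the results and outlines the arguments. The appendices contain the full proofs.

### 1.3 Related Work

**Population protocol dynamics.** The closest work is [ACKL24], whose mixing bounds concern one family of dynamics. Our constructions use known distributed tools. One-way epidemics are analyzed in [AAE08]. The rule that replaces a counter by the smaller of two counters plus one, and its exponential potential, are taken from [ADK+17]. Rerunning a computation in every phase of a leaderless clock that recovers from any configuration follows [BBHK21]. We analyze our clock from scratch, because we need the entire chain to mix and we allow exponentially small $\rho$.

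**Evolutionary game dynamics.** Slow movement between the equilibria of a coordination game is a classical theme [KMR93, Ell93]. Kreindler and Young [KY13] identify noise levels and payoffs for which logit learning converges quickly in two-strategy coordination games. Related results on convergence and mixing appear in [EFI16, BTG12]. These works study given rules or families of rules. Our threshold is an optimum over all rules and state spaces.

**Impossibility results.** Hart and Mas-Colell [HM03] rule out convergence to equilibrium for a class of uncoupled dynamics. Milionis et al. [MPPS22] give games in which no continuous deterministic dynamics has exactly the $\varepsilon$-Nash equilibria as its chain recurrent set, with numerical evidence up to $\varepsilon\approx0.09$. Neither result covers stochastic agents with memory. Our lower bound combines a continuity argument in the spirit of Lamport's Buridan's principle [Lam12] with the bottleneck method [LP17, Chapter 7].

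**Index theory of equilibria.** The link between nonzero index and robustness of exact equilibria is well known [Rit94, GW05]. Our homotopy resembles Harsanyi's tracing procedure [Har75] in mixing a best response with another strategy. It acts on two copies of the game and balances their regrets. We know of no earlier result giving the error at which the component of nonzero index becomes unique.

## 2 Technical Overview

### 2.1 Preliminaries

**Notation.** For matrices, $\|\cdot\|$ is the largest absolute entry. Let $\operatorname{clip}(z)=\min\{1,\max\{0,z\}\}$. The definitions give
$$|r_G(x)-r_H(y)|\le2\|G-H\|+2\|x-y\|_1,\qquad|\kappa(G)-\kappa(H)|\le4\|G-H\|.\tag{1}$$
Implicit constants depend only on $d$, $\kappa$ and $\varepsilon$.

**Markov chains.** The mixing time is the least $t$ for which some stationary distribution is within total variation distance $1/4$ of the law at time $t$ from every start. It is infinite if there is no such $t$. Time is counted in interactions.

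### 2.2 Slow Mixing below the Threshold

**Theorem 2.1.** *Let $d\ge2$, $0<\kappa\le2$ and $0\le\varepsilon<\kappa/16$, and put $w=\sqrt{1/16-\varepsilon/\kappa}$.*

*(i) Let $n\ge4/w$ and $0<\rho\le1/16$. If a dynamics maintains an $\varepsilon$-DE with failure probability $\rho$ on $\mathcal R_{d,\kappa}$, then some $R\in\mathcal R_{d,\kappa}$ has*
$$t_{\rm mix}(R)\ge\frac{wn}{16\rho}.$$

*(ii) If a dynamics has a unique stationary distribution for every game in $\mathcal R_{d,\kappa}$, then $r_R(\mathbb E_{\pi_R}\mu)\ge\kappa/16$ for some $R\in\mathcal R_{d,\kappa}$.*

**Proof sketch of Theorem 2.1.** Take $\kappa=2$ and start from the two-strategy pure coordination game. One of its strategies is played by at most half of the agents at least half of the time. Gradually make that strategy dominant. Throughout this deformation, a population in which three quarters of the agents play it has regret at least $1/8$. By continuity, some game has equal stationary mass on the two sides of this barrier. A crossing takes $\Omega(n)$ steps, and only a fraction $\rho$ of the time can be spent crossing. Appendix A gives the proof.

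### 2.3 The Essential Component of Approximate Equilibria

The lower bound suggests that a fast and reliable population must be able to change its choice of equilibrium without leaving the approximate equilibria. The next theorem provides the paths.

Let $E_\theta(R)=\{x\in\Delta:r_R(x)<\theta\}$. Each connected component of this set has an integer *index*, the fixed-point index of a smoothed best-response map on it (Appendix B.1).

**Theorem 2.2.** *For every game $R$ and every $\theta>\kappa(R)/16$, exactly one component of $E_\theta(R)$ has nonzero index. Call it the essential component $C_\theta(R)$. For games $G,H$ with $\theta>\kappa(H)/16$,*
$$C_\theta(H)\subseteq C_{\theta'}(G)\qquad\text{whenever }\theta'\ge\theta+2\|G-H\|.$$

The constant is optimal. For the $2\times2$ identity matrix and $0<\theta\le1/8$ there are three components, with indices $+1,-1,+1$.

**Proof sketch of Theorem 2.2.** If two components $C_1,C_2$ have nonzero index, so does $C_1\times C_2$ for two independent copies of the best-response map. We deform this product by letting each copy borrow some of the other's response, until their outputs coincide. The final map has no fixed point in $C_1\times C_2$. If the copy with smaller regret does the borrowing, then every fixed point along the way has both regrets at most about
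$$\tau(1-\tau)\cdot\omega(1-\omega)\cdot\kappa(R)\le\kappa(R)/16.$$
Here $\tau$ is the total amount borrowed and $\omega$ is the first copy's share. So no fixed point reaches the boundary of $C_1\times C_2$, and the index cannot vanish. This is a contradiction. Appendix B gives the proof.

### 2.4 Walk and Jump Dynamics

The agents work in rounds. In each round they estimate the game, agree on one estimate, and move to a point assigned to it. The *walk* dynamics, used when $\varepsilon>\kappa/16$, moves along a path in the essential component. The *jump* dynamics moves directly, but starts rounds less often.

Choose $\delta\le1/2$ with $1/\delta$ an integer, such that $20\delta\le\varepsilon-\kappa/16$ for the walk dynamics and $20\delta\le\varepsilon$ for the jump dynamics. Fix a total order on the grid $\Gamma=\{0,\delta,\dots,1\}^{d\times d}$. Call $G\in\Gamma$ *accurate* for $R$ if $\|G-R\|\le\delta$.

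**Proposition 2.3.** *There are points $x_G\in\Delta$ for $G\in\Gamma$, and continuous paths $\gamma_{G,H}:[0,1]\to\Delta$ from $x_G$ to $x_H$, with each $\gamma_{G,G}$ constant, that have the following property. If $R\in\mathcal R_{d,\kappa}$ and $G,H$ are accurate for $R$, then $r_R<\kappa/16+7\delta$ along $\gamma_{G,H}$.*

The walk dynamics uses these points and paths. Since there are finitely many paths, we can fix an integer $K\ge4$ such that each moves by at most $\delta$ in $\ell_1$ over any interval of length $1/K$.

The jump dynamics takes $K=4$ and lets $x_G$ be any symmetric Nash equilibrium of $G$, which exists by [Nas51]. By (1), $r_R(x_G)\le2\delta$ when $G$ is accurate.

For a large constant $C_0$, set
$$\ell=\lceil C_0\ln(n/\rho)\rceil,\quad h=6\ell,\quad L=Kh,\quad A=5L,\quad T=4nA,\quad N=\Big\lfloor\frac{\delta^2\ell}{48d^2}\Big\rfloor .$$
Let $q=1/T$ for the walk dynamics and $q=\min\{1/T,\ \delta\rho/(8n)\}$ for the jump dynamics.

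**Definition 2.4 (Walk and Jump Dynamics).** Agent $u$ stores a counter $c_u\in\{0,\dots,A\}$, an *anchor* $G_u\in\Gamma$, a *proposal* $H_u\in\Gamma$, an *explorer* flag and a strategy. It also stores a *tally*, which records for each pair $(i,j)$ the number and the sum of at most $N$ payoffs. An *$(i,j)$-meeting* is a step in which an explorer playing $i$ initiates with an explorer playing $j$.

When $u$ initiates with $v$, only $u$ updates, as follows.

1. **Clock.** Toss a coin with heads probability $q$. If it is heads and $c_u=A$, set $c_u\leftarrow0$; this is a *spark*. Otherwise set $c_u\leftarrow\min\{c_u+1,\,c_v+1,\,A\}$.

2. **Stage.** Act according to the new counter.
   - *Erase*, $c_u<L$: empty the tally.
   - *Sample*, $L\le c_u<2L$: if this is an $(i,j)$-meeting and entry $(i,j)$ holds fewer than $N$ payoffs, record the payoff. In all cases set $H_u$ to the matrix of sample means, rounded to the grid, with empty entries set to $0$.
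   - *Agree*, $2L\le c_u<3L$: set $H_u\leftarrow\min\{H_u,H_v\}$.
   - *Move*, $3L\le c_u<4L$: in the jump dynamics, set $G_u\leftarrow H_u$ if $G_v=H_u$. In the walk dynamics, do nothing.
   - *Rest*, $4L\le c_u$: set $G_u\leftarrow H_u$.

3. **Redraw.** With probability $\delta$, become an explorer with a uniform strategy. Otherwise clear the flag and draw a strategy from the *target*
$$y_u=\begin{cases}\gamma_{G_u,H_u}(c_u/L-3)&\text{in the Move stage of the walk dynamics,}\\ x_{G_u}&\text{otherwise.}\end{cases}$$

### 2.5 Stationary and Mixing Properties of the Dynamics

**Theorem 2.5.** *Fix $d\ge2$, $\kappa\in[0,2]$ and $\varepsilon>0$. There are $C_0,c_0>0$ such that the following holds for all large $n$ and all $\rho\in[e^{-c_0n},1/2]$.*

*(i) If $\varepsilon>\kappa/16$, the walk dynamics maintains an $\varepsilon$-DE with failure probability $\rho$ on $\mathcal R_{d,\kappa}$, and $t_{\rm mix}(R)=O(n\log(n/\rho))$ for every $R$.*

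*(ii) The jump dynamics maintains an $\varepsilon$-DE with failure probability $\rho$ on all games, and $t_{\rm mix}(R)=O(n\log n+n/\rho)$ for every $R$.*

*Both dynamics have $O(\log^{2d^2+1}(n/\rho))$ states.*

Together with Theorem 2.1, part (i) answers (Q1) for every $\varepsilon\ne\kappa/16$. Part (ii) answers (Q2): below the threshold the optimal mixing time is $\Theta(n/\rho)$ for $e^{-c_0n}\le\rho\le1/\log n$.

**Proof sketch of Theorem 2.5.** Shortly after a spark, all counters lie within $h$ of each other, and they stay so for the rest of the round. In the walk dynamics all targets are therefore close to one point of one path, and Proposition 2.3 bounds the regret. In the jump dynamics the population is substantially divided between two anchors for $O(n)$ steps per round, which is a fraction $O(qn)$ of the time.

For mixing, $T$ steps without a spark bring every counter to $A$, and the next round overwrites all other memory. Two copies of the chain therefore coalesce in $O(1/q)$ steps with constant probability. Appendix C gives the proof.

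## 3 Discussion

Under noisy payoffs, trading states for accuracy extends to all symmetric games only down to error $1/8$, if rapid mixing and high reliability are both kept. Below that error, mixing in $O(n\log n)$ interactions forces the population out of equilibrium for a fraction $\Omega(1/\log n)$ of the time in some game.

The lower bound is a worst case over games, and the hard game depends on the dynamics. It concerns the time to forget the initial configuration, which can far exceed the time to first reach an equilibrium.

Our dynamics know $n$ and $\rho$. We give no explicit bound on how their constants depend on $d$ and $\varepsilon$. We do not settle the case $\varepsilon=\kappa/16$. Nor do we know whether, above the threshold, a constant number of states can give $O(n\log n)$ mixing together with exponentially small failure probability.

## References

[AAD+06] D. Angluin, J. Aspnes, Z. Diamadi, M. Fischer, R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distributed Computing* 18, 2006.

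[AAE08] D. Angluin, J. Aspnes, D. Eisenstat. Fast computation by population protocols with a leader. *Distributed Computing* 21, 2008.

[ACKL24] D. Alistarh, K. Chatterjee, M. Karrabi, J. Lazarsfeld. Game dynamics and equilibrium computation in the population protocol model. *PODC*, 2024. arXiv:2307.07297.

[ADK+17] D. Alistarh, B. Dudek, A. Kosowski, D. Soloveichik, P. Uznański. Robust detection in leak-prone population protocols. arXiv:1706.09937, 2017.

[BBHK21] P. Berenbrink, F. Biermeier, C. Hahn, D. Kaaser. Loosely-stabilizing phase clocks and the adaptive majority problem. arXiv:2106.13002, 2021.

[BTG12] A. Black, A. Traulsen, T. Galla. Mixing times in evolutionary game dynamics. *Physical Review Letters* 109, 2012.

[Dol72] A. Dold. *Lectures on Algebraic Topology*. Springer, 1972.

[EFI16] G. Ellison, D. Fudenberg, L. Imhof. Fast convergence in evolutionary models: a Lyapunov approach. *Journal of Economic Theory* 161, 2016.

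[Ell93] G. Ellison. Learning, local interaction, and coordination. *Econometrica* 61, 1993.

[GW05] S. Govindan, R. Wilson. Essential equilibria. *PNAS* 102, 2005.

[Har75] J. Harsanyi. The tracing procedure. *International Journal of Game Theory* 4, 1975.

[HM03] S. Hart, A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review* 93, 2003.

[KMR93] M. Kandori, G. Mailath, R. Rob. Learning, mutation, and long run equilibria in games. *Econometrica* 61, 1993.

[KY13] G. Kreindler, H. P. Young. Fast convergence in evolutionary equilibrium selection. *Games and Economic Behavior* 80, 2013.

[Lam12] L. Lamport. Buridan's principle. *Foundations of Physics* 42, 2012.

[LP17] D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[MPPS22] J. Milionis, C. Papadimitriou, G. Piliouras, K. Spendlove. Nash, Conley, and computation: impossibility and incompleteness in game dynamics. arXiv:2203.14129, 2022.

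[Nas51] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[Rit94] K. Ritzberger. The theory of normal form games from the differentiable viewpoint. *International Journal of Game Theory* 23, 1994.

## A Details on the Lower Bound

### A.1 A Family of Games

For $a,b\in[-1,1]$, with positive and negative parts $a^\pm,b^\pm\ge0$, let
$$R^{a,b}=\frac\kappa2\begin{pmatrix}a^+&b^-\\a^-&b^+\end{pmatrix}.$$
If $d>2$, make strategies $3,\dots,d$ copies of strategy $2$. The coordination strength is $\frac\kappa2(a+b)^+\le\kappa$, so these games lie in $\mathcal R_{d,\kappa}$.

If a fraction $p$ of the agents plays strategy $1$, its payoff advantage over the other strategies is
$$\mathrm{adv}(p)=\tfrac\kappa2\big(ap-b(1-p)\big),$$
and the regret is $\max\{(1-p)\,\mathrm{adv}(p),\,-p\,\mathrm{adv}(p)\}$. The regret is unchanged if we exchange $a$ with $b$ and $p$ with $1-p$.

For $a=1$ and every $b$, we have $\mathrm{adv}(p)\ge\frac\kappa2(2p-1)$. Hence
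$$r_{R^{1,b}}\ \ge\ \tfrac\kappa2(1-p)(2p-1)=\tfrac\kappa{16}-\kappa\big(p-\tfrac34\big)^2.\tag{2}$$
For $b=-1$ the advantage is $\kappa/2$, so
$$r_{R^{1,-1}}\ge\kappa/8\qquad\text{whenever }p\le3/4.\tag{3}$$

Write $\pi_{a,b}$ for the stationary distribution in $R^{a,b}$. The transition matrix is continuous in $(a,b)$, so any limit of stationary distributions is stationary for the limiting game. By uniqueness and compactness, $\pi_{a,b}$ is continuous in $(a,b)$.

### A.2 Proof of Theorem 2.1

*Part (i).* One of the events $p\le1/2$ and $p\ge1/2$ has probability at least $1/2$ under $\pi_{1,1}$. We assume it is the first. Otherwise the same argument applies to $1-p$ and the games $R^{a,1}$.

Let $S=\{p>3/4\}$. Then $\pi_{1,1}(S)\le1/2$, while (3) gives $\pi_{1,-1}(S)\ge1-\rho>1/2$. So some game $R=R^{1,b}$ has $\pi_R(S)=1/2$. By (2), the regret exceeds $\varepsilon$ on the band $Z=\{|p-3/4|<w\}$, and therefore $\pi_R(Z)\le\rho$.

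Run the chain from $\pi_R$ for $t=t_{\rm mix}(R)$ steps. Let $p_s$ be the value of $p$ at time $s$, and put
$$g(p)=\operatorname{clip}\Big(\frac12+\frac{p-3/4}{w}\Big).$$
One step changes $p$ by at most $2/n\le w/2$. A step starting outside $Z$ therefore leaves $g$ unchanged, and any other step changes it by at most $2/(wn)$. Consequently
$$\mathbb E\,|g(p_t)-g(p_0)|\le\frac{2\rho t}{wn}.$$

From every start, each of $S$ and its complement has probability at least $1/4$ at time $t$. So with probability at least $1/4$ the chain is in $S$ at exactly one of the times $0$ and $t$. Outside $Z$, the function $g$ is the indicator of $S$. Hence
$$\mathbb E\,|g(p_t)-g(p_0)|\ge\tfrac14-2\rho\ge\tfrac18 .$$
The two bounds give $t\ge wn/(16\rho)$.

*Part (ii).* The stationary mean $\bar p(a,b)$ of $p$ is continuous. As before we may assume $\bar p(1,1)\le1/2$. If $\bar p(1,-1)\le3/4$, apply (3). Otherwise $\bar p(1,b)=3/4$ for some $b$, and (2) applies. ∎

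## B Details on the Essential Component

### B.1 The Index of a Component

We use the classical fixed-point index [Dol72, Chapter VII, §§5–6]. Let $X$ be a nonempty compact convex subset of a Euclidean space, and let $f:X\to X$ be continuous. To each relatively open $U\subseteq X$ with no fixed point on its relative boundary, the index assigns an integer $\operatorname{ind}(f,U)$ with these properties.

- **(I1)** $\operatorname{ind}(f,X)=1$.
- **(I2)** If finitely many disjoint open subsets of $U$ contain all fixed points in $U$, their indices sum to $\operatorname{ind}(f,U)$. If $U$ contains no fixed point, its index is $0$.
- **(I3)** The index is constant along a homotopy that has no fixed point on the boundary of $U$.
- **(I4)** $\operatorname{ind}(f\times f',U\times U')=\operatorname{ind}(f,U)\cdot\operatorname{ind}(f',U')$.

An *$\eta$-response* for $R$ is a continuous map $\beta:\Delta\to\Delta$ with
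$$\beta(x)^\top Rx\ge\max_i(Rx)_i-\eta\qquad\text{for all }x.$$
For every $\eta>0$, the logit map $\beta(x)_i\propto\exp((Rx)_i\ln d/\eta)$ is an example. Convex combinations of $\eta$-responses are $\eta$-responses, and their fixed points have regret at most $\eta$.

Let $\theta>0$. Each component $C$ of $E_\theta(R)$ is relatively open and path-connected, and $r_R=\theta$ on its relative boundary. By (I3), $\operatorname{ind}(\beta,C)$ is the same for all $\eta$-responses with $\eta<\theta$. This number is the *index of $C$*.

The fixed points of such a $\beta$ form a compact subset of $E_\theta(R)$, so they meet only finitely many components. By (I1) and (I2), the indices of the components sum to $1$.

### B.2 Merging Two Copies of the Game

Write $r=r_R$ and fix an $\eta$-response $\beta$. For $(x_1,x_2)\in\Delta^2$ put
$$z=\beta(x_1)-\beta(x_2),\qquad\omega=\operatorname{clip}\Big(\frac12+\frac{r(x_2)-r(x_1)}{2\eta}\Big).$$
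For $\tau\in[0,1]$ define
$$F_\tau(x_1,x_2)=\big(\,\beta(x_1)-\tau\omega z,\ \ \beta(x_2)+\tau(1-\omega)z\,\big).$$
Both coordinates are convex combinations of $\beta(x_1)$ and $\beta(x_2)$, so this is a homotopy of maps $\Delta^2\to\Delta^2$. The two coordinates differ by $(1-\tau)z$. Thus $F_0=\beta\times\beta$, and $F_1$ maps into the diagonal.

**Lemma B.1.** *Every fixed point $(x_1,x_2)$ of every $F_\tau$ satisfies*
$$\max\{r(x_1),r(x_2)\}\le\kappa(R)/16+2\eta .$$

*Proof.* For every $x$ we have $r(x)\le\eta+(\beta(x)-x)^\top Rx$. At a fixed point this gives
$$r(x_1)\le\eta+\tau\omega\,z^\top Rx_1,\qquad r(x_2)\le\eta-\tau(1-\omega)\,z^\top Rx_2 .$$
Multiply the first inequality by $1-\omega$ and the second by $\omega$, and add. Since $x_1-x_2=(1-\tau)z$,
$$(1-\omega)\,r(x_1)+\omega\,r(x_2)\ \le\ \eta+\tau(1-\tau)\,\omega(1-\omega)\,z^\top Rz\ \le\ \eta+\frac{\kappa(R)}{16}.$$
If the two regrets differ by at least $\eta$, the choice of $\omega$ makes the left side equal to the larger one. Otherwise the left side is within $\eta$ of the larger one. ∎

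### B.3 Proof of Theorem 2.2

*Uniqueness.* Choose $\eta>0$ with $\kappa(R)/16+2\eta<\theta$, and let $C_1\ne C_2$ be components of $E_\theta(R)$. At a boundary point of $C_1\times C_2$, one coordinate has regret $\theta$. By Lemma B.1, such a point is not fixed by any $F_\tau$. Since $C_1\times C_2$ misses the diagonal, it contains no fixed point of $F_1$. By (I4), (I3) and (I2),
$$\operatorname{ind}(\beta,C_1)\cdot\operatorname{ind}(\beta,C_2)=\operatorname{ind}(F_0,C_1\times C_2)=\operatorname{ind}(F_1,C_1\times C_2)=0 .$$
So at most one component has nonzero index. The indices sum to $1$, so exactly one does, and its index is $1$.

*Nearby games.* By (1), $\theta'>\kappa(G)/16$ and $E_\theta(H)\subseteq E_{\theta'}(G)$. Let $C'$ be the component of $E_{\theta'}(G)$ that contains $C_\theta(H)$.

Take an $\eta$-response $\beta$ for $H$ with $\eta<\theta$. It is an $\eta'$-response for $G$, where $\eta'=\eta+2\|G-H\|<\theta'$, so it computes the index of $C'$. All its fixed points lie in $E_\theta(H)$, and each component of $E_\theta(H)$ is either contained in $C'$ or disjoint from it. By (I2) and the first part, $\operatorname{ind}(\beta,C')=1$. Hence $C'=C_{\theta'}(G)$. ∎

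### B.4 Proof of Proposition 2.3

Let $\theta=\kappa/16+\delta$, and call $G\in\Gamma$ *eligible* if $\kappa(G)<16\theta$. Choose $x_G\in C_\theta(G)$ for eligible $G$, and choose $x_G$ arbitrarily otherwise.

If $G,H$ are eligible and $\|G-H\|\le2\delta$, Theorem 2.2 places both $x_G$ and $x_H$ in $C_{\theta+4\delta}(G)$. Join them by a path in that component, taking the constant path if $G=H$. For all other pairs use straight segments.

Now let $G,H$ be accurate for $R\in\mathcal R_{d,\kappa}$. They are eligible by (1), and $\|G-H\|\le2\delta$. Along $\gamma_{G,H}$ we have $r_R\le r_G+2\delta<\theta+6\delta=\kappa/16+7\delta$. ∎

## C Details on the Walk and Jump Dynamics

We analyze the chain that records the state of each individual agent. Its mixing time bounds that of the count chain. The number of states is $O(AN^{2d^2})=O(\ell^{2d^2+1})$, as claimed.

The *label* of an agent is its strategy if it is an explorer, and $\bot$ otherwise. Each step uses five independent random choices:

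- the pair of agents;
- the coin;
- a uniform variable $U\in[0,1]$, where the initiator's payoff is $1$ if $U<R_{ij}$ and $0$ otherwise;
- the initiator's new label;
- a uniform variable for drawing a strategy from its target.

We first list properties that a run has with high probability. We then analyze runs with these properties deterministically.

### C.1 Regular Runs

Set
$$B=n\ell,\qquad D=B+T,\qquad W_0=(\ell+1)T+\lceil\ell/q\rceil+D,\qquad W=W_0+3D.$$
A *block* is any $B$ consecutive steps. A *chain* is an increasing sequence of steps in which the initiator of each step takes part in the next. In an *epidemic*, an initiator becomes informed when its responder is informed.

A run is *regular* if the following hold up to time $W$.

- **(R1)** In every block, an epidemic started at any agent informs everyone. In particular, every agent initiates in every block.
- **(R2)** No block contains a chain of more than $h$ steps. In particular, no agent initiates more than $h$ times in a block.
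- **(R3)** In every block, every agent initiates at least $N$ $(i,j)$-meetings for every $(i,j)$.
- **(R4)** For all $t\le W$, $u$ and $(i,j)$, the first $N$ $(i,j)$-meetings that $u$ initiates after time $t$ have mean payoff within $\delta/2$ of $R_{ij}$.
- **(R5)** After any $T$ consecutive steps without a spark, all counters equal $A$.
- **(R6)** Any $\lceil\ell/q\rceil$ consecutive coins include a head, and the first $\ell T$ coins include $T$ consecutive tails.
- **(R7)** At every time $t\ge B$, we have $\|\mu-\bar y\|_1\le5\delta$, where $\bar y$ is the average target of the agents.

**Lemma C.1.** *For suitable $C_0$ and $c_0$, all large $n$ and all $\rho\in[e^{-c_0n},1/2]$, a run from any configuration in any game is regular except with probability $\xi:=\delta\rho/100$.*

*Proof.* Assume for now that $\ell\le n$, so that $W\le(n/\rho)^{O(1)}$. We show that each condition, for fixed times, agents and strategies, fails with probability at most $n^{O(1)}e^{-\Omega(\ell)}$, with constants independent of $C_0$. A union bound then gives $(n/\rho)^{O(1)}e^{-\Omega(\ell)}\le\xi$ for large $C_0$. Taking $c_0=1/(2C_0)$ ensures $\ell\le n$ for large $n$.

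*(R1).* With $k$ agents informed, the wait for the next is geometric with parameter $p_k=\frac{k(n-k)}{n(n-1)}\ge\frac1n$. At $\lambda=1/(2n)$, its moment generating function is at most $p_k/(p_k-\lambda)\le e^{2\lambda/p_k}$. The waits are independent, and $\sum_k1/p_k\le2n(1+\ln n)$. So the total exceeds $B$ with probability at most $e^2n^2e^{-\ell/2}$.

*(R2).* The expected number of chains of $h=6\ell$ steps in a block is $\binom Bh(2/n)^{h-1}\le n(e/3)^{6\ell}$.

*(R3).* Given the sequence of initiators, the labels drawn at different steps are independent, and each equals a given strategy with probability $\delta/d$. By Chernoff bounds, the following hold except with the allowed probability.

- Every agent initiates in the first half of the block.
- Throughout the second half, at least $\delta n/(2d)$ agents have label $j$.
- In the second half, $u$ initiates at least $\ell/4$ times, and at least $\delta\ell/(8d)$ times while it has label $i$.

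These events depend only on the initiators and the label draws. Given those, the responders are independent and uniform among the other agents. In each of the last-mentioned steps, the responder has label $j$ with probability at least $\delta/(3d)$. The number of $(i,j)$-meetings among these steps thus has conditional mean at least $2N$, and a further Chernoff bound applies.

*(R4).* The payoffs in question are independent with mean $R_{ij}$. Hoeffding's inequality gives the bound $2e^{-N\delta^2/2}$.

*(R5).* Run the clock with sparks disabled, which agrees with the real clock until the first spark. As in [ADK+17], use an exponential potential, here $\Phi=\sum_{u:c_u<A}4^{-c_u}$. The initiator's new term is at most a quarter of the sum of the two agents' old terms. So each step multiplies $\mathbb E\Phi$ by at most $1-\frac1n+\frac1{2n}$. Initially $\Phi\le n$, and $\Phi\ge4^{-A}$ unless all counters equal $A$. The failure probability is at most $n4^Ae^{-T/(2n)}=n(4/e^2)^A$.

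*(R6).* A given stretch of $\lceil\ell/q\rceil$ coins has no head with probability at most $e^{-\ell}$. Each of $\ell$ disjoint stretches of $T$ coins is all tails with probability at least $(1-1/T)^T\ge1/4$, independently.

*(R7).* Except with the allowed probability, every agent has initiated by time $t$, and at most $2\delta n$ agents are explorers. Condition on all random choices other than the variables used to draw from targets. The strategies of non-explorers never affect a counter, label, tally, proposal or anchor. So all targets are now fixed, and the current strategies of the non-explorers are independent with laws $y_u$.

By Hoeffding's inequality in each coordinate, the non-explorers contribute at most $\delta$ to $\|\mu-\bar y\|_1$, except with probability $2de^{-2\delta^2n/d^2}$. The explorers contribute at most $4\delta$. ∎

### C.2 Analysis of a Round

Let $m(t)$ and $M(t)$ be the smallest and largest counters after step $t$. A step without a spark never decreases $m$, and increases it by at most one.

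Call time $t$ *calm* if $m(t)\ge A-h$. Call it *settled on $G$* if it is calm, $G$ is accurate, and every anchor and proposal equals $G$. Since $A-h>4L$, both properties persist until the next spark.

A *round* begins with a spark at a step $s$ for which time $s-1$ is calm. It ends at the next calm time $t_1$.

**Lemma C.2.** *In a regular run, a round beginning at $s\le W-D$ has the following properties.*

*(a) It ends at a time $t_1\le s+D$ that is settled on some $H^*$.*

*(b) Suppose a second regular run uses the same random choices and has the same counters and labels at time $s-1$. Then at time $t_1$ the two runs can differ only in the strategies of non-explorers.*

*(c) Suppose time $s-1$ is settled on $G^*$. Then during the round every anchor is $G^*$ or $H^*$, and each anchor changes at most once. Moreover:*

- *in the walk dynamics, at each time of the round all targets are within $\delta$ of a single point of $\gamma_{G^*,H^*}$;*
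- *in the jump dynamics, while two different anchors are present, any agent with anchor $G^*$ would change it on initiating with any agent with anchor $H^*$.*

*Proof.* We first record two consequences of regularity:
$$M(t')\le M(t)+h\ \text{ for }t\le t'\le t+B,\qquad\quad M(t+B)\le m(t)+h.\tag{4}$$
The first holds by (R2), because a counter rises by at most one each time its owner initiates.

For the second, take an agent whose counter is $m(t)$, and use (R1) to follow an epidemic path from it to any given agent. Add to the path the steps that each agent on it initiates before passing the information on, or before the block ends in the case of the last agent. These steps form a chain, and each raises the counter being followed by at most one. Now apply (R2).

*The clock.* During $[s,s+B]$ the sparking agent's counter is at most $h$, so none of these times is calm. By induction on time, a counter with value $j<A-h$ in this interval was produced by a chain consisting of a spark at step $s$ or later, followed by $j$ further steps. By (R2), $j\le h$. So only Erase and Rest updates occur in $[s,s+B]$.

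By (4), $M(s+B)\le h$, and $M\le2h$ throughout $[s+B,s+2B]$. We claim that there is no spark in $(s+B,t_1]$, and that
$$M(t)\le m(t)+h\qquad\text{for }s+2B\le t\le t_1.\tag{5}$$
Suppose there is no spark in $(s+B,t]$, which is true for $t=s+2B$. Then $m(t-B)\le m(t)$, and (4) gives (5) at time $t$. A spark at step $t+1$ would need $M(t)=A$, which makes $t$ calm. The claim follows by induction, and (R5) then gives $t_1\le s+B+T$.

For $j=1,2$, let $\tau_j$ be the first time after $s+2B$ with $m=jL$. By (4) and (5), all counters lie in $[jL,jL+2h]$ throughout $[\tau_j,\tau_j+B]$. Also, no counter exceeds $jL+2h$ during $[s+B,\tau_j+B]$. Since $L\ge4h$, the block after $\tau_1$ consists of Sample updates and the block after $\tau_2$ consists of Agree updates. In particular, $\tau_1+B<\tau_2$ and $\tau_2+B<t_1$.

*Part (a).* At time $s+B$, every agent's latest update was an Erase. Between an agent's last Erase of the round and time $\tau_1+B$, all its updates are Sample updates, and this interval contains a full block. By (R3) and (R4), its tally is full at time $\tau_1+B$ and its proposal is accurate. Tallies do not change again in the round, so all later proposals are accurate.

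By (R1), the block after $\tau_2$ ends with every proposal equal to the smallest proposal $H^*$ present at $\tau_2$. No later update in the round changes a proposal. At time $t_1$, each agent's latest update was a Rest made after $\tau_2+B$. So every anchor equals $H^*$.

*Part (b).* Counters and labels evolve without reference to the other fields, so they agree in the two runs throughout the round. The tallies are empty at $s+B$ and agree afterwards. The proposals agree from $\tau_1+B$ on, and hence the anchors agree at $t_1$.

*Part (c).* Up to time $s+B$ there are only Erase and Rest updates, and all proposals equal $G^*$. From then until $\tau_2+B$ there is no Move or Rest update. So until $\tau_2+B$, all anchors are $G^*$ and all targets are $x_{G^*}$. Afterwards all proposals equal $H^*$, so an anchor can change only from $G^*$ to $H^*$.

If $G^*=H^*$, no anchor or target changes and we are done. Otherwise the first change of an anchor is made by a Rest update. By (5), from then on
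$$m\ge4L-h.\tag{6}$$
After $\tau_2+B$, an agent that still has anchor $G^*$ has counter below $4L$.

For the walk dynamics, write $\gamma=\gamma_{G^*,H^*}$ and $\varphi(c)=\operatorname{clip}(c/L-3)$, and consider a time after $\tau_2+B$. An agent with anchor $G^*$ has target $\gamma(\varphi(c_u))$, and (5) gives $|\varphi(c_u)-\varphi(m)|\le1/K$. An agent with anchor $H^*$ has target $\gamma(1)$, and if there is such an agent then (6) gives $\varphi(m)\ge1-1/K$. By the choice of $K$, all targets are within $\delta$ of $\gamma(\varphi(m))$.

For the jump dynamics, suppose both anchors are present. An agent with anchor $G^*$ cannot spark, and by (6) its next update is a Move or a Rest. If its responder has anchor $H^*$, either update changes its anchor. ∎

### C.3 Proof of Theorem 2.5

**Mixing time.** Run two copies from arbitrary configurations, using the same random choices. Consider the event that the first $T$ coins are tails, the next $\lceil1/q\rceil$ coins include a head, and both runs are regular. Its probability is at least $\frac14\cdot\frac12-2\xi\ge\frac1{10}$.

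On this event, all counters equal $A$ at time $T$, by (R5). The labels of the two copies also agree, because every agent has initiated. The next head begins a round in both copies. By Lemma C.2(b), at its end the copies differ only in the strategies of non-explorers. These strategies affect no other field, and within one more block every agent redraws its strategy in the same way in both copies.

So the copies coalesce within
$$t_2=T+\lceil1/q\rceil+D+B=O(1/q)$$
steps with probability at least $1/10$. Iterating and applying the coupling inequality [LP17, Chapter 5] gives $t_{\rm mix}\le14\,t_2$. This is $O(n\log(n/\rho))$ for the walk dynamics. For the jump dynamics it is $O(n\log(n/\rho)+n/\rho)=O(n\log n+n/\rho)$.

**Stationary behavior.** Start the chain from its stationary distribution, and suppose the run is regular. By (R5) and (R6), there is a calm time by $\ell T$, and a round begins within $T+\lceil\ell/q\rceil$ further steps. By Lemma C.2(a), there is a settled time by $W_0$. From then until $W-D$, every time is either settled or inside a round to which Lemma C.2(c) applies.

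We examine the configuration at time $t^*=W_0+D$, whose law is stationary.

*Part (i).* In a regular run, $\bar y$ at time $t^*$ is within $\delta$ of a point of some $\gamma_{G,H}$ with $G$ and $H$ accurate. By (R7), $\mu$ is within $6\delta$ of that point. Proposition 2.3 and (1) give
$$r_R(\mu)\le\kappa/16+7\delta+12\delta\le\varepsilon .$$
The failure probability is therefore at most $\xi\le\rho$.

*Part (ii).* Let $\chi$ be the stationary probability that a step changes an anchor. In a regular run, each change during $(t^*,t^*+D]$ belongs to a round begun by a head in $(t^*-D,t^*+D]$, and each such round contains at most $n$ changes. An irregular run has at most $D$ changes in this interval. Taking expectations gives $D\chi\le2Dqn+\xi D$, so
$$\chi\le2qn+\xi .$$

Let $\mathcal S$ be the set of configurations from which the next step changes an anchor with probability at least $\delta/2$. Its stationary probability is at most
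$$\frac{2\chi}{\delta}\le\frac{4qn+2\xi}{\delta}\le\frac\rho2+\frac\rho{50}.$$

Suppose the run is regular and the configuration at time $t^*$ is outside $\mathcal S$. At most two anchors are present, and both are accurate. If two were each held by at least $\delta n$ agents, Lemma C.2(c) would put the configuration in $\mathcal S$. So all but at most $\delta n$ agents share one accurate anchor $G$, and $\|\bar y-x_G\|_1\le2\delta$. By (R7) and (1),
$$r_R(\mu)\le r_R(x_G)+14\delta\le16\delta\le\varepsilon .$$
The failure probability is at most $\xi+\rho/2+\rho/50\le\rho$. ∎
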